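# An Elementary Proof of Koltchinskii's Excess Risk Bounds in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Koltchinskii (2010), which bounds the sample sizes, the excess risk and the number of active examples of a learning algorithm driven by localized Rademacher complexities. The proof assumes no concentration inequality for empirical processes and uses no peeling or ratio bounds. All the required deviation bounds for suprema, upper and lower, follow from one exponential inequality, obtained by rescaling one summand at a time. The constants are explicit and the conclusions are slightly sharper. Two slips in the original statement are corrected.

**Keywords:** active learning, excess risk, Rademacher complexities, concentration inequalities, disagreement sets

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent observations with an unknown law $P$ on a measurable space $S$, and let $\mathcal F$ be a nonempty class of measurable losses $f:S\to[0,1]$. Write $Pf:=\mathbb Ef(X)$. The **excess risk** and the **$\delta$-minimal sets** are

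$$\mathcal E_P(f):=Pf-\inf_{g\in\mathcal F}Pg,\qquad \mathcal F(\delta):=\{f\in\mathcal F:\mathcal E_P(f)\le\delta\}.$$

A disagreement-based **active learning** algorithm keeps a set of candidate functions and pays only for the observations at which these candidates differ appreciably. Such algorithms were developed for noisy classification by Balcan, Beygelzimer and Langford (2009) and Dasgupta, Hsu and Monteleoni (2007). Hanneke (2011) combined them with Rademacher complexities.

Algorithm 3 of Koltchinskii (2010) applies to any class $\mathcal F$. It estimates the sets $\mathcal F(2^{-k})$ in succession and chooses its own sample sizes. The main result of that paper, Theorem 9, makes three assertions:

- the estimates are correct up to a constant factor in the level;
- the sample sizes lie between two deterministic sequences;
- the cost is controlled by the measures of the disagreement sets.

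The original proof rests on Talagrand's (1996) inequality in the form due to Bousquet (2002), and on a data dependent version of that inequality. It also uses the ratio bounds of Koltchinskii (2006), which compare empirical and true minimal sets at all levels. The analyses of related algorithms by Hanneke (2011) and Hanneke and Yang (2019) draw on the same theory. We replace this machinery by two observations.

The first is that, in a supremum of sums, the exponential moment over one summand is controlled by an ordinary expectation once that summand is multiplied by $e^\lambda$. This holds for both signs of $\lambda$, so iterating it gives both tails at once (Lemma 1).

The second is that the estimates $\hat{\mathcal F}_k$ **interlace** with the true minimal sets. With $\delta_k=2^{-k}$,

$$\hat{\mathcal F}_{k-1}\supset\mathcal F(4\delta_k)\supset\hat{\mathcal F}_k .$$

Iteration $k$ stops when the complexity of the left class is small. This controls the empirical process on the middle class, which is not random, and hence on the right class. Iteration $k+1$ needs nothing more, so ratio bounds are unnecessary.

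Lemma 1 is an inequality of Talagrand's type. Other routes to such inequalities include the entropy method (Ledoux (1996), Bousquet (2002), Klein and Rio (2005)), reduction to the discrete cube (Panchenko (2003)) and infimum convolution (Samson (2007)). Two ingredients of our proof have close precedents. Iterating a one-summand inequality with an arbitrary shift and a rescaled summand is the scheme of the hypercontraction method (Kwapień and Szulga (1991)). Comparison with a leave-one-out maximizer, and the monotonicity of $e^y-1-Cy$ for $y\le\log C$, are used within the entropy method by Klein and Rio (2005, Lemmas 4.2 and 4.3). We have not seen them combined as below.

Section 2 contains the bounds on empirical processes. Section 3 states and proves the theorem, and shows by examples that the two corrections to the printed statement are necessary. Section 4 specializes the result to classification. As usual, all suprema and sets that occur are assumed measurable, which is automatic for countable classes.

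## 2. Empirical Processes: Bounds on the Suprema

Let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, independent of the observations, and put

$$P_nh:=\frac1n\sum_{i=1}^nh(X_i),\qquad R_nh:=\frac1n\sum_{i=1}^n\varepsilon_ih(X_i).$$

Throughout this section, $\mathcal H$ is a nonempty, nonrandom class of functions with values in $[-1,1]$, and all suprema are over $h\in\mathcal H$.

**Lemma 1** *Let $\lambda\in\mathbb R$, $\psi(y):=e^{\lambda y}-1-\lambda e^\lambda y$ and $v:=\sup\mathbb E\psi(h(X))$. Then $Z:=\sup\sum_{i=1}^nh(X_i)$ satisfies*

$$\log\mathbb Ee^{\lambda Z}\le\lambda e^\lambda\,\mathbb EZ+nv.$$

**Proof** We first show that, for every bounded function $a:\mathcal H\to\mathbb R$,

$$\log\mathbb E\exp\Big\{\lambda\sup\,[a(h)+h(X)]\Big\}\le\lambda\,\mathbb E\sup\,[a(h)+e^\lambda h(X)]+v.\tag{1}$$

Both sides are continuous in $a$ for the uniform norm, and they change equally when a constant is added to $a$. So we may assume that $a$ attains its supremum and that $a\le0=a(h_0)$.

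Then $Y:=\sup[a(h)+h(X)]$ satisfies $h_0(X)\le Y\le1$. For either sign of $\lambda$, we have $\psi'(y)=\lambda(e^{\lambda y}-e^\lambda)\le0$ when $y\le1$. Hence $\psi(Y)\le\psi(h_0(X))$, and

$$\log\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda Y}-1=\lambda e^\lambda\,\mathbb EY+\mathbb E\psi(Y)\le\lambda\,\mathbb E\sup\,[e^\lambda a(h)+e^\lambda h(X)]+v.$$

This gives (1), because $e^\lambda a\le a$ if $\lambda\ge0$ and $e^\lambda a\ge a$ if $\lambda\le0$.

Now put

$$Z_j:=\sup\Big[\sum_{i\le j}h(X_i)+e^\lambda\sum_{j<i\le n}h(X_i)\Big],\qquad G_j:=\mathbb E(Z_j\mid X_1,\dots,X_j),$$

and let $\mathbb E_j$ denote integration over $X_j$ alone. With the other variables fixed, (1) says that

$$\mathbb E_j\exp\{\lambda(Z_j-\mathbb E_jZ_{j-1})\}\le e^v.$$

Integrate over $X_{j+1},\dots,X_n$ and move this integral into the exponent by Jensen's inequality. The result is $\mathbb E_je^{\lambda(G_j-G_{j-1})}\le e^v$, whence $\mathbb Ee^{\lambda G_j}\le e^v\,\mathbb Ee^{\lambda G_{j-1}}$. Since $G_n=Z$ and $G_0=e^\lambda\mathbb EZ$, the lemma follows. ■

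**Corollary 2** *Let $t>0$, $s:=t/n$ and $z:=\sup P_nh$. Suppose that one of the following holds:*

*(i) $Ph=0$ and $Ph^2\le\sigma^2$ for all $h\in\mathcal H$, and $b:=\sigma\sqrt s+s$;*

*(ii) $h\ge0$ for all $h\in\mathcal H$, and $b:=s$.*

*Then each of the inequalities*

$$z\le3\,\mathbb Ez+3b,\qquad\mathbb Ez\le3z+9b$$

*fails with probability at most $e^{-2t}$.*

**Proof** Take $\lambda=\pm s/b\in[-1,1]$. In case (i), the bound $e^y-1-y\le y^2$ for $|y|\le1$ gives $v\le\lambda^2\sigma^2\le s$. In case (ii), $v\le\psi(0)=0$. By Lemma 1 and Markov's inequality, with probability at least $1-e^{-2t}$,

$$\lambda z\le\lambda e^\lambda\,\mathbb Ez+3s.$$

Divide by $|\lambda|$, and use $\mathbb Ez\ge0$ and $1/3\le e^\lambda\le3$. ■

For the rest of the section, assume that $\mathcal H=-\mathcal H$. Write $\|Q\|_{\mathcal H}:=\sup|Qh|$ and

$$\phi:=\mathbb E\|P_n-P\|_{\mathcal H},\qquad r:=\mathbb E\|R_n\|_{\mathcal H},\qquad\sigma^2:=\sup Ph^2,\qquad\hat\sigma^2:=\sup P_nh^2 .$$

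The next lemma collects classical facts about expectations (see Ledoux and Talagrand (1991) for symmetrization and contraction). We include the proofs.

**Lemma 3** *The quantity $\phi$ is nonincreasing in $n$, and*

$$\phi\le2r,\qquad r\le2\phi+\sigma/\sqrt n,\qquad\sigma^2\le\mathbb E\hat\sigma^2\le\sigma^2+4r.$$

**Proof** The measure $P_{n+1}$ is the average of its $n+1$ leave-one-out empirical measures, so monotonicity follows from the triangle inequality.

Define $P_n',R_n'$ from an independent copy of the sample, with the same signs. By symmetry, $\mathbb E\|P_n-P_n'\|_{\mathcal H}=\mathbb E\|R_n-R_n'\|_{\mathcal H}$. This number is at most $\min(2\phi,2r)$. By Jensen's inequality over the copy, it is at least $\phi$, and also at least

$$r-\mathbb E\Big|\frac1n\sum_{i=1}^n\varepsilon_i\Big|\,\|P\|_{\mathcal H}\ge r-\sigma/\sqrt n .$$

The bound $\sigma^2\le\mathbb E\hat\sigma^2$ is clear. For the last bound, it suffices to show that, for bounded $a$,

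$$\mathbb E\sup\,[a(h)+h^2(X)]\le\sigma^2+\mathbb E\sup\,[a(h)+4\varepsilon h(X)],\tag{2}$$

and then to replace the summands $h^2(X_i)$ by $4\varepsilon_ih(X_i)$ one at a time. As before, assume $a\le0=a(h_0)$. Both variables $T_\pm:=\sup[a(h)\pm4(h-h_0)(X)]$ are nonnegative, so

$$a(h)+h^2(X)\le h_0^2(X)+\tfrac12a(h)+2|h-h_0|(X)\le h_0^2(X)+\tfrac12(T_++T_-).$$

The terms $\mp4h_0(X)$ cancel in $T_++T_-$. Taking the supremum and then the expectation gives (2). ■

For $t>0$ and $s=t/n$, define the true and the empirical complexity of $\mathcal H$ by

$$W:=\phi+\sigma\sqrt s+s,\qquad\hat W:=\|R_n\|_{\mathcal H}+\hat\sigma\sqrt s+s.$$

Both increase with $\mathcal H$. Comparisons of the following kind are usually deduced from Talagrand's inequality; see Bartlett, Bousquet and Mendelson (2005) and Koltchinskii (2006).

**Proposition 4** *If $t\ge1$, the inequalities*

$$\text{(a) }\ \|P_n-P\|_{\mathcal H}\le6W,\qquad\text{(b) }\ W\le76\hat W,\qquad\text{(c) }\ \hat W\le13W$$

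*fail with probabilities at most $e^{-2t}$, $2e^{-2t}$ and $2e^{-2t}$, respectively.*

**Proof** Put $b:=\sigma\sqrt s+s$, so that $W=\phi+b$. Case (i) of Corollary 2 applies to the functions $(h-Ph)/2$, and to the functions $\varepsilon h(x)$ of the pair $(\varepsilon,x)$. Case (ii) applies to the functions $h^2$. We use Lemma 3 for the expectations.

(a) The first bound of the corollary, for $(h-Ph)/2$, gives $\|P_n-P\|_{\mathcal H}\le3\phi+6b\le 6W$.

(b) The second bound, for $\varepsilon h$ and for $h^2$, gives

$$r\le3\|R_n\|_{\mathcal H}+9b,\qquad\sigma^2\le3\hat\sigma^2+9s.$$

Thus $b\le4(\hat\sigma\sqrt s+s)$ and $W\le2r+b\le6\|R_n\|_{\mathcal H}+19b\le76\hat W$.

(c) Since $t\ge1$, we have $r+b\le2W$. The first bound, for $\varepsilon h$ and for $h^2$, gives

$$\|R_n\|_{\mathcal H}\le3(r+b)\le6W,\qquad\hat\sigma^2s\le(3\sigma^2+12r+3s)s\le30W^2.$$

Thus $\hat W\le6W+6W+W$. ■

## 3. Sequential Active Learning

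Let $\delta_k:=2^{-k}$. Fix a nonempty set $M$ of positive integers, the allowed sample sizes. Fix also positive numbers $t_k^{(n)}$, $k\ge0$, $n\in M$, such that $t_k^{(n)}/n$ is nonincreasing in $n$.

At iteration $k$, the algorithm has a class $\hat{\mathcal F}_{k-1}$ and an active set $\hat A_k\subset S$. From the observations that fall in $\hat A_k$ it computes

$$\hat U_n^{(k)}:=\hat K\Bigg[\sup_{f,g\in\hat{\mathcal F}_{k-1}}\big|R_n\big((f-g)I_{\hat A_k}\big)\big|+\sup_{f,g\in\hat{\mathcal F}_{k-1}}\Big(P_n\big((f-g)^2I_{\hat A_k}\big)\Big)^{1/2}\sqrt{\frac{t_k^{(n)}}n}+\frac{t_k^{(n)}}n\Bigg].$$

**Algorithm** (Koltchinskii (2010), Algorithm 3). Start with $\hat{\mathcal F}_0:=\mathcal F$ and $\hat n_0:=\min M$. For $k=1,2,\dots$, set

$$\begin{aligned}
\hat A_k&:=\Big\{x:\sup_{f,g\in\hat{\mathcal F}_{k-1}}|f(x)-g(x)|>c\delta_k\Big\},\\
\hat n_k&:=\min\big\{n\in M:\ n\ge\hat n_{k-1},\ \hat U_n^{(k)}\le\delta_k/4\big\},\\
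\hat P_kf&:=P_{\hat n_k}(fI_{\hat A_k}),\\
\hat{\mathcal F}_k&:=\Big\{f\in\hat{\mathcal F}_{k-1}:\ \hat P_kf-\inf_{g\in\hat{\mathcal F}_{k-1}}\hat P_kg\le3\delta_k\Big\}.
\end{aligned}$$

The range of the last infimum is discussed in the first remark below.

Let $\mathcal H(\delta):=\{f-g:f,g\in\mathcal F(\delta)\}$. Write $W_{k,n}(\delta)$ and $\hat W_{k,n}(\delta)$ for $W$ and $\hat W$ with $\mathcal H=\mathcal H(\delta)$ and $t=t_k^{(n)}$. Koltchinskii's distribution dependent bounds are

$$\bar U_n(\delta_k):=2W_{k,n}(\delta_k),\qquad\tilde U_n(\delta_k):=\tilde K\,W_{k,n}(\tilde c\delta_k).$$

As in his proof, $\bar n_k$ and $\tilde n_k$ are given by the same recursion as $\hat n_k$, starting from $\min M$, with $\bar U_n(\delta_k)$ and $\tilde U_n(\delta_k)$ in place of $\hat U_n^{(k)}$. In that paper, $\tilde n_k$ is also written $\tilde n(\delta_{k+1})$.

We use the convention $\min\emptyset=\infty$. If $\hat n_k=\infty$, then iteration $k$ is never completed and all later sample sizes are infinite. Assertions about $\hat{\mathcal F}_k$ refer to completed iterations. In the usual case, where $M$ is infinite, $t_k^{(n)}/n\to0$ and $\mathcal F$ is a Glivenko–Cantelli class, every $\tilde n_k$ is finite.

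Finally, put

$$A(\delta):=\Big\{x:\sup_{f,g\in\mathcal F(8\delta)}|f(x)-g(x)|>c\delta\Big\},\qquad\pi(\delta):=P(A(\delta)).$$

The number of active examples used down to level $\delta$, counted with repetitions, is

$$\nu(\delta):=\sum_{\delta_k\ge\delta}\ \sum_{i=1}^{\hat n_k}I_{\hat A_k}(X_i).$$

Here and below, sums over $\delta_k\ge\delta$ run over $k\ge1$.

**Theorem 5** *Let $\hat K\ge400$, $c:=1/(12\hat K)$, $\tilde K:=39\hat K$, $\tilde c:=8$, and*

$$\alpha:=3\sum_{k\ge0}\sum_{n\in M}e^{-t_k^{(n)}}.$$

*With probability at least $1-\alpha$, for all $k\ge0$,*

$$\bar n_k\le\hat n_k\le\tilde n_k\tag{3}$$

*and*

$$\mathcal F(2\delta_k)\subset\hat{\mathcal F}_k\subset\mathcal F(4\delta_k).\tag{4}$$

*In particular, $\mathcal F(\delta_k)\subset\hat{\mathcal F}_k\subset\mathcal F(8\delta_k)$.*

*Further, let $\delta\in(0,1]$ and $u\ge1$. For $\delta_k\ge\delta$, suppose that $\tilde n_k<\infty$ and take any numbers $m_k\ge\tilde n_k\pi(\delta_k)$. Then, with probability at least $1-\alpha-\sum_{\delta_k\ge\delta}\exp\{-m_ku\log u\}$,*

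$$\nu(\delta)\le eu\sum_{\delta_k\ge\delta}m_k.\tag{5}$$

**Proof** We may assume $\alpha<1$, so that every $t_k^{(n)}>1$. For each $k\ge1$ and $n\in M$, take $t=t_k^{(n)}$ and apply Proposition 4(a),(b) to $\mathcal H(4\delta_k)$ and Proposition 4(c) to $\mathcal H(8\delta_k)$. Since $5e^{-2t}\le3e^{-t}$, all these inequalities hold on an event $E$ of probability at least $1-\alpha$. We work on $E$.

*The stopping rule.* Suppose that (4) holds for $k-1$, that is, $\mathcal F(4\delta_k)\subset\hat{\mathcal F}_{k-1}\subset\mathcal F(8\delta_k)$. Outside $\hat A_k$, any two functions in $\hat{\mathcal F}_{k-1}$ differ by at most $c\delta_k$. Removing the indicators therefore changes each supremum in $\hat U_n^{(k)}$ by at most $c\delta_k$. So, whenever $t_k^{(n)}\le n$,

$$\tfrac1{76}W_{k,n}(4\delta_k)-2c\delta_k\ \le\ \hat U_n^{(k)}/\hat K\ \le\ 13\,W_{k,n}(8\delta_k)+2c\delta_k .$$

By the choice of constants, $\hat U_n^{(k)}\le\delta_k/4$ means $\hat U_n^{(k)}/\hat K\le3c\delta_k$, and $\tilde U_n(\delta_k)\le\delta_k/4$ means $13W_{k,n}(8\delta_k)\le c\delta_k$. Either condition forces $t_k^{(n)}\le n$. Since $c\le1/4800$, we obtain

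$$\tilde U_n(\delta_k)\le\frac{\delta_k}4\ \Longrightarrow\ \hat U_n^{(k)}\le\frac{\delta_k}4\ \Longrightarrow\ W_{k,n}(4\delta_k)\le380c\delta_k\ \Longrightarrow\ \bar U_n(\delta_k)\le\frac{\delta_k}4.\tag{6}$$

*The inclusions.* For $k=0$ and $k=1$, all three classes in (4) equal $\mathcal F$, because the losses lie in $[0,1]$. Let $k\ge1$, assume (4) for $k-1$ and for $k$, and suppose that $n:=\hat n_{k+1}$ is finite. By Lemma 3 and the assumption on $t_k^{(n)}/n$, the quantity $W_{k,n}(4\delta_k)$ is nonincreasing in $n$. Hence (6), applied at $\hat n_k\le n$, gives

$$\|P_n-P\|_{\mathcal H(4\delta_k)}\le6W_{k,n}(4\delta_k)\le6W_{k,\hat n_k}(4\delta_k)\le2280c\delta_k .$$

Since $\hat{\mathcal F}_k\subset\mathcal F(4\delta_k)$, all $f,g\in\hat{\mathcal F}_k$ satisfy

$$|(\hat P_{k+1}-P)(f-g)|\le c\delta_{k+1}+2280c\delta_k=4561c\delta_{k+1}\le\delta_{k+1}.$$

Since $\hat{\mathcal F}_k\supset\mathcal F(2\delta_k)$, the risk has the same infimum over $\hat{\mathcal F}_k$ as over $\mathcal F$. Thus, for $f\in\hat{\mathcal F}_k$,

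$$\Big|\hat P_{k+1}f-\inf_{g\in\hat{\mathcal F}_k}\hat P_{k+1}g-\mathcal E_P(f)\Big|\le\delta_{k+1}.$$

The threshold $3\delta_{k+1}$ therefore keeps every function with excess risk at most $2\delta_{k+1}$, and none with excess risk above $4\delta_{k+1}$. This is (4) for $k+1$.

*The sample sizes.* We now have (6) at every iteration that is reached. Each of $\bar n_k,\hat n_k,\tilde n_k$ is the first element of $M$, from the preceding sample size on, that passes a test. By (6) the three tests are ordered, so (3) follows by induction.

*The active examples.* We have $\hat A_k\subset A(\delta_k)$, because $\hat{\mathcal F}_{k-1}\subset\mathcal F(8\delta_k)$. Together with (3), this shows that on $E$

$$\nu(\delta)\le\sum_{\delta_k\ge\delta}B_k,\qquad B_k:=\sum_{i=1}^{\tilde n_k}I_{A(\delta_k)}(X_i).$$

Unconditionally, $B_k$ is binomial with mean at most $m_k$, so $\mathbb E(eu)^{B_k}\le e^{eum_k}$. By Markov's inequality,

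$$\mathbb P\{B_k>eum_k\}\le e^{eum_k}(eu)^{-eum_k}\le\exp\{-m_ku\log u\}.$$

A union bound gives (5). ■

Theorem 5 contains Theorem 9 of Koltchinskii (2010), once two slips in the printed statement are corrected. The following remarks explain them and are not part of the proof. In both examples, $M$ is infinite, $t_k^{(n)}/n\to0$ and $\alpha<1$.

**Remark (the infimum in the update).** Read literally, the original notation takes the infimum of $\hat P_kg$ over all of $\mathcal F$. The original proof compares $\hat P_k$ with the full empirical measure only on $\hat{\mathcal F}_{k-1}$, so it too needs the infimum over $\hat{\mathcal F}_{k-1}$.

Under the literal reading the theorem is false. Let $S=\{1,2,3\}$ carry the masses $1/4,1/4,1/2$, and let $\mathcal F$ consist of the indicators $f_1,f_2,f_3$ of the three points. Suppose that the asserted inclusions and sample size bounds hold for all $k$. Then $\hat n_k\to\infty$ and, for large $k$, we have $\hat{\mathcal F}_k=\{f_1,f_2\}$ and $\hat A_k=\{1,2\}$. Hence $\hat P_kf_3=0$, and keeping $f_1$ requires $P_{\hat n_k}f_1\le3\delta_k$ for all large $k$. By the law of large numbers, this has probability zero.

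**Remark (the index of $\pi$).** The original bound on $\nu(\delta)$ is printed with $m_k=\tilde n_k\pi(\delta_{k-1})$. However, $\hat A_k$ has threshold $c\delta_k$, whereas $A(\delta_{k-1})$ has threshold $2c\delta_k$. The original argument actually gives $m_k=\tilde n_kp_k$, where

$$p_k:=P\Big\{x:\sup_{f,g\in\mathcal F(8\delta_{k-1})}|f(x)-g(x)|>c\delta_k\Big\}.$$

Since $p_k\ge\pi(\delta_k)$, Theorem 5 covers this choice. For $\{0,1\}$-valued losses, $p_k=\pi(\delta_{k-1})$, and we recover the bound as printed.

For general losses the printed bound can fail. Let $c<1/2$, $S=\{1,2\}$, $P\{1\}=p$ and $\mathcal F=\{0,f\}$, where $f(1)=1$ and $f(2)=c$. Then $\hat A_1=S$, so $\nu(1/2)\ge1$ surely. On the other hand, $\pi(1)=\pi(2)=p$, and $\tilde n_1$ is bounded uniformly in $p$. Take $u=1/(p\sqrt{\log(1/p)})$ and let $p\to0$, so that $up\to0$ and $up\log u\to\infty$. The printed bound would give $\nu(1/2)<1$ with probability at least $1-\alpha-o(1)$.

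## 4. Active Learning in Binary Classification

The passage to classification follows Koltchinskii (2010, Section 4). The observations are now pairs $(X,Y)$ with $Y\in\{-1,1\}$, and $\Pi$ is the law of $X$. Let $\mathcal G$ be a class of classifiers containing the Bayes rule $g_*$, and let $\mathcal F$ consist of the losses $f_g(x,y):=I(y\ne g(x))$. Since $|f_g-f_{g'}|=I(g\ne g')$, membership in an active set does not depend on the label. Thus $\nu(\delta)$ bounds the number of labels requested.

Suppose that, for some $\beta\in(0,1]$ and $\kappa,\tau_0\ge1$, for all $g\in\mathcal G$ and all $w>0$,

$$\mathcal E_P(f_g)\ge\beta\,\Pi(g\ne g_*)^\kappa,\qquad\Pi\Big(\bigcup_{g'\in\mathcal G:\ \Pi(g'\ne g_*)\le w}\{g'\ne g_*\}\Big)\le\tau_0w.\tag{7}$$

The first condition holds under Massart's noise assumption (with $\kappa=1$) and under Tsybakov's. The second bounds the **disagreement coefficient**.

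**Corollary 6** *Assume (7), and suppose that all $\tilde n_k$ are finite. With the constants of Theorem 5, for each $\delta\in(0,1]$, with probability at least $1-4\alpha/3$,*

$$\nu(\delta)\le e^2\tau_0\sum_{\delta_k\ge\delta}\tilde n_k\,(8\delta_k/\beta)^{1/\kappa}.$$

**Proof** By (7), $\pi(\delta_k)\le\tau_0(8\delta_k/\beta)^{1/\kappa}$. Apply (5) with $u=e$ and $m_k:=\tilde n_k\tau_0(8\delta_k/\beta)^{1/\kappa}$. The definition of $\tilde n_k$ gives $m_k\ge\tilde n_k\delta_k\ge t_k^{(\tilde n_k)}$, so $\sum_ke^{-em_k}\le\alpha/3$. ■
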